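# How Many Outliers Break Best-Buddies Similarity? A Sharp $d/2$ Law for Large Random Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-Buddies Similarity (BBS) scores two sets of $N$ points by their fraction of mutual nearest neighbors. It is used in template matching because it tolerates outliers, and we determine how far this tolerance goes. Draw the two sets independently from arbitrary densities $f,g$ on $\mathbb R^d$. An adversary sees them and replaces a fraction $\varepsilon$ of one set by points of its choice. As $N\to\infty$, the lowest score it can force is $\max\{0,\frac12-\frac14\chi^2(f,g)-\frac d2\varepsilon\}$, up to a mean error $O(\log\log d/\log d)$ whose constant is absolute. In high dimension, a fraction $(1+o(1))/d$ of outliers is therefore necessary and sufficient to bring the score of two large samples from one density down to $o(1)$. We also prove a finite-sample version for uniform points on the $d$-sphere, valid when $d$ is large and $N$ exceeds a fixed power of $d$.

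## 1 Introduction

Template matching compares a template with each window of an image, and the correct window usually contains occluded or cluttered parts. Best-Buddies Similarity was introduced for this situation by Dekel et al. [1] and analyzed by Oron et al. [2]. It represents the template and the window as point sets and counts the pairs of points that choose each other as nearest neighbors.

The explanation of its robustness in [2] rests on a limit theorem. For samples from positive Lipschitz densities $f,g$ on an interval, the expected score tends to
$$\beta(f,g)=\int\frac{fg}{f+g}=\frac12-\frac14\chi^2(f,g),\qquad \chi^2(f,g)=\int\frac{(f-g)^2}{f+g}.$$
Moving a mass $\varepsilon$ of $g$ changes $\beta$ by at most $\varepsilon$. One might hope to strengthen this into a guarantee for BBS itself, valid for arbitrary outliers and for the high-dimensional features recommended in [2].

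We show that such a guarantee must lose a factor of about $d/2$, and that it need lose no more. For arbitrary densities on $\mathbb R^d$ and $N\to\infty$, the worst choice of $\varepsilon N$ outliers gives the score
$$\Big(\beta(f,g)-\frac d2\,\varepsilon\Big)_+ ,$$
up to an error that vanishes as $d\to\infty$, uniformly in $f$, $g$ and $\varepsilon$. Here $x_+=\max\{x,0\}$.

An outlier destroys a pair when it lies closer to the template point than that point's buddy does. For the guarantee, we must show that few pairs can be destroyed in groups much larger than $d/2$. For the attack, we must show that almost all pairs can be destroyed in groups of almost that size. This is the harder direction, because the surviving pairs depend on both samples and on the earlier moves of the adversary. We handle it by finding such a group in *every* sufficiently large subset of the template.

Our contributions are (a) the matching attack and guarantee above (Theorem 1), (b) their analogue for uniform points on a high-dimensional sphere, from large polynomial sample sizes upward (Theorem 2), and (c) the estimate behind both attacks, which shows that a random point set is extremely unlikely to have no ball containing a large group (Lemma 3).

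## 2 Related Work

The closest work is [2], which proves the one-dimensional limit and studies outliers drawn from a background distribution. Sets of unequal size are treated in [3]. Talmi et al. [4] propose a one-directional score, DIS, and argue that it approximates BBS. Classical results on related statistics include the mutual neighbor probabilities of Schilling [5] and the theorem of Henze and Penrose [6], in which $\beta$ also appears. These works concern uncorrupted samples. Our contamination model is the replacement model of Donoho and Huber [7].

It is known that one point can be the nearest neighbor of many others [8]. Zhang et al. [9] construct such hubs experimentally to attack retrieval systems, and Li et al. [10] give conditions under which the centroid of a Gaussian sample is one. Soares et al. [11] observe that a single outlier can disrupt neighborhood-based alignment scores. A configuration in [12] has no natural hubs, yet one inserted point captures every query. These are attacks on particular data. We know of no earlier matching upper and lower bounds on the number of outliers needed to break BBS.

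Bounding the number of points in a ball is the subject of multiple packing and Euclidean list decoding [13], [14]. That literature mainly treats a fixed list size, or a fixed gap to capacity, as $d\to\infty$. We need list sizes that grow with $d$, their leading constant, and a conclusion about all large subsets. The idea that a center can move by about $1/\sqrt d$ of the radius at little cost is used for coverings by Dumer [15]; see also Bukh et al. [16]. Our Lemma 1(b) is a form of it.

The attack borrows two general techniques. One is Frieze's combination of a weak second-moment bound with concentration [17]. The other is conditioning on some coordinates to make the next ones nearly independent [18], [19]. Lemma 3 resembles the counting statements obtained from hypergraph containers [20], but its edge size grows with $d$, and we prove it directly.

## 3 Best-Buddies Similarity with Outliers

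**General Definition:** Let $\Omega$ be $\mathbb R^d$ or the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with Euclidean distance and $d\ge2$. Let $P=(p_1,\dots,p_N)$ be the template and $Q=(q_1,\dots,q_N)$ the window. The pair $(p_i,q_j)$ is a *Best-Buddies Pair* (BBP) if $|p_i-q_j|$ is strictly smaller than all $|p_i-q_{j'}|$ with $j'\ne j$ and all $|p_{i'}-q_j|$ with $i'\neq i$. The score $\mathrm{BBS}(P,Q)$ is the number of BBPs divided by $N$. For $0\le M\le N$, put
$$\mathrm{BBS}_M(P,Q)=\min\{\mathrm{BBS}(P,Q'):\ Q'\in\Omega^N\text{ differs from }Q\text{ in at most }M\text{ entries}\}.$$

**Two Models:** As in [2], all $2N$ points are independent.

- In the *Euclidean model*, $P$ and $Q$ are drawn from arbitrary densities $f$ and $g$ on $\mathbb R^d$, and $N\to\infty$ with $d,f,g$ fixed. We put $\lambda=d$.
- In the *spherical model*, all points are uniform on $\mathbb S^d$ and $N$ is finite. This is the simplest model of normalized features. We put $\lambda=\min\{d,\log N\}$.

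Two simple examples show the range of possible behavior.

**One outlier can destroy almost everything.** In the complex plane, take the $N$th roots of unity as $P$ and let $Q=3P$. The score is $1$. After one point of $Q$ is replaced by a point of the open unit disc, every template point prefers the new point, and the score is at most $1/N$. Any guarantee must therefore use some property of the data.

**Blind outliers do little harm.** In the spherical model, suppose that the outliers are chosen independently of $P$. Fix $Q$ and an outlier $z$. Let $U$ be the normalized area of the cap centered at $z$ with $p_1$ on its boundary, so that $U$ is uniform on $[0,1]$. If $p_1$ has a buddy $q$ with $|p_1-q|\ge|p_1-z|$, then $p_2,\dots,p_N$ avoid a cap around $q$ of area $U$. This has probability at most $\mathbb E(1-U)^{N-1}=1/N$. Each outlier thus intrudes on at most one pair on average. Counting also the removed points, the expected loss of score is at most $2M/N$ in every dimension.

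## 4 Analysis

We treat both models together. Logarithms are natural. Define
$$\Lambda=\frac{\lambda}{\log d},\qquad k_*=\frac d2\cdot\frac{\log\Lambda}{\log d},\qquad \delta=\frac{\log\log\Lambda}{\log\Lambda},\qquad \eta=\frac1{\log d},$$
$$k_-=\lfloor(1-35\delta)k_*\rfloor,\qquad k_+=\lceil(1+35\delta)k_*\rceil .$$
The quantity $k_*$ will be the number of pairs destroyed per outlier. In the Euclidean model, $k_*=\frac d2(1-\log\log d/\log d)$.

We assume throughout that $\Lambda\ge\Lambda_0$, a sufficiently large absolute constant. Then $d$ is large and $\delta,\eta$ are small. Since $\Lambda\le d$, we have $\delta\ge\log\log d/\log d$. Hence
$$\Lambda^{d/2}=d^{k_*},\qquad \frac1\delta\le\log\Lambda=\Lambda^\delta,\qquad \frac1\eta\le d^\delta,\qquad \eta\le\delta,\qquad \eta d\le k_*\le\frac d2. \tag{1}$$
All constants in $O(\cdot)$ are absolute.

### 4.1 Balls in High Dimension

In Sections 4.1–4.3, a *ball* $B(z)$ is a closed ball in $\Omega$ with center $z$ and one fixed radius. In the Euclidean model, the radius is arbitrary and $\sigma$ is any positive multiple of Lebesgue measure. In the spherical model, $\sigma$ is the uniform probability measure, and we require $\eta/N\le\sigma(B(z))\le1/(\eta N)$. We write $v=\sigma(B(z))$.

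**Lemma 1.**

*(a) For every $z$, the set of $z'$ with $\sigma(B(z)\cap B(z'))>d^{-4}v$ has measure at most $(64/\Lambda)^{d/2}v$.*

*(b) There are two further radii, giving balls $B^+(z)$ of measure $v^+\le2d^{4\delta}v$ and balls $D(z)$ of measure $v_D\ge d^{-1/2}(\delta/(2\Lambda))^{d/2}v$, with the following property. If $x\in B(z)$ and $z'$ is uniform in $D(z)$, then $x\in B^+(z')$ with probability at least $1-\eta$.*

The proof is in Appendix A. Informally, a region of measure $v$ offers about $\Lambda^{d/2}$ essentially different centers. A ball that holds one sample point on average holds $k$ of them with probability about $k^{-k}$. These two quantities balance at $k\approx k_*$. The next two subsections prove the two sides of this prediction.

### 4.2 Few Points Lie in Large Groups

**Lemma 2.** *Let $p_1,\dots,p_N$ be i.i.d., with density at most $2/(\eta Nv)$ with respect to $\sigma$ on a set $G$. Call $p_i\in G$ crowded if some ball contains it together with $k_+$ other sample points from $G$. Given any value of $p_1$ in $G$, the probability that $p_1$ is crowded is at most $e^{-d}$.*

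**Proof:** Put $j=\lceil(1-2\eta)k_+\rceil$. Let $A$ be the set of $z'\in B^+(p_1)$ for which $B^+(z')\cap G$ contains at least $j$ of $p_2,\dots,p_N$.

Suppose that $B(z)$ witnesses that $p_1$ is crowded, and take $z'$ uniform in $D(z)$. By Lemma 1(b) and Markov's inequality, $B^+(z')$ retains at least $j$ of the other $k_+$ points with probability at least $1/2$. It retains $p_1$ with probability at least $3/4$. Thus $\sigma(A)\ge v_D/4$ whenever $p_1$ is crowded.

For fixed $z'$, the number of $p_2,\dots,p_N$ in $B^+(z')\cap G$ is binomial, with mean at most $2v^+/(\eta v)\le4d^{5\delta}$. Since $j\ge k_*\ge d^{1-\delta}$, this number reaches $j$ with probability at most $(4ed^{5\delta}/j)^j\le d^{-(1-7\delta)j}$. By Fubini's theorem and Markov's inequality, the probability that $p_1$ is crowded is at most $(4v^+/v_D)\,d^{-(1-7\delta)j}$. By (1),
$$\frac{4v^+}{v_D}\le8d\Big(\frac{2\Lambda}{\delta}\Big)^{d/2}\le\Lambda^{(1+2\delta)d/2}=d^{(1+2\delta)k_*}.$$
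Also $(1-7\delta)j\ge(1+10\delta)k_*$. The probability is therefore at most $d^{-8\delta k_*}=(\log\Lambda)^{-4d}\le e^{-d}$. ∎

### 4.3 Every Large Subset Contains a Group

Let $S$ be a closed cube in $\mathbb R^d$, or the whole sphere, and normalize $\sigma$ so that $\sigma(S)=1$. Let $\hat S$ be the set of centers of balls that meet $S$, and assume $\sigma(\hat S)\le2$.

Call a tuple *sparse* if no ball contains $k_-$ of its entries. Let $E_n\subset S^n$ be the set of sparse $n$-tuples. Every subtuple of a sparse tuple is sparse.

**Lemma 3.** *If $n\ge d^2$ and $nv\ge\eta^2$, then $\sigma^{\otimes n}(E_n)\le\eta^{2n}$.*

We need this very small probability in order to take a union bound over all subsets of relative size $\eta$. We first prove a much weaker bound that holds for all densities of moderate entropy, and then amplify it.

Write $\mathrm{KL}$ for relative entropy, with $\sigma$ restricted to $S$ when it is the reference measure. We identify a density with its measure. Put $\ell=\lfloor(1-33\delta)k_*\rfloor$, so that $k_-\le(1-\eta)\ell$ and $\ell\ge\eta d/2$.

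**Claim:** *Let $h_0$ be a probability density on $S$ with $\mathrm{KL}(h_0\|\sigma)\le12\log(1/\eta)$. Let $s=m\ell$ for a positive integer $m$, and suppose that $sv\ge\eta^5/64$. Then*
$$h_0^{\otimes8s}(E_{8s})\le e^{-\eta^2s/4}.$$

**Proof of the Claim:** We compare independent samples with samples planted in $m$ balls, with $\ell$ points in each.

*Step 1: Trimming.* Put $K=\eta^{-26}$, $X_0=\{x\in S:0<h_0(x)\le K\}$ and $Z_0=\hat S$. Since $y\log y\ge-1$,
$$h_0(\{h_0>K\})\le\frac{12\log(1/\eta)+1}{\log K}\le\frac12.$$
Hence the measure
$$\omega(dx,dz)=v^{-1}h_0(x)\,\mathbf 1\{x\in B(z)\}\,\sigma(dx)\,\sigma(dz)$$
gives $X_0\times Z_0$ a mass between $1/2$ and $1$. Define successively
$$Z_{i+1}=\{z\in Z_i:h_0(X_i\cap B(z))\ge v/16\},\qquad X_{i+1}=\{x\in X_i:\sigma(Z_{i+1}\cap B(x))\ge v/8\}.$$
These two deletions remove $\omega$-mass at most $\sigma(Z_i\setminus Z_{i+1})/16$ and $h_0(X_i\setminus X_{i+1})/8$, respectively. The total over all $i$ is at most $1/4$. By continuity of measure, $X=\bigcap X_i$ and $Z=\bigcap Z_i$ satisfy $\omega(X\times Z)\ge1/4$ and
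$$h_0(X\cap B(z))\ge v/16\quad(z\in Z),\qquad \sigma(Z\cap B(x))\ge v/8\quad(x\in X).$$

Normalize $\omega$ to a probability measure on $X\times Z$. Let $h$ be the density of $x$, let $\rho$ be the law of $z$, and let $h_z$ be the conditional density of $x$ given $z$. Then
$$\frac{h_0}8\le h\le4h_0\ \text{ on }X,\qquad \rho\le4K\sigma,\qquad h_z\le\frac{16}v\,h_0\mathbf 1_{X\cap B(z)}. \tag{2}$$

*Step 2: Overlaps.* For $z,z'\in Z$, put $\kappa(z,z')=\int_Xh_zh_{z'}/h\,d\sigma$. Since $\int h_{z'}\,\rho(dz')=h$, we have $\int\kappa(z,z')\,\rho(dz')=1$. By (2),
$$\kappa(z,z')\le\frac{2^{11}K}{v}\cdot\frac{\sigma(B(z)\cap B(z'))}{v}.$$
By (1) and the assumption on $sv$,
$$\frac{2^{11}K}{mv}\le2^{17}\eta^{-31}\ell\le R:=\tfrac12d^{1+32\delta}.$$

Fix $z$ and let $c_j=m^{1-j}\int\kappa(z,z')^j\rho(dz')$, so that $c_1=1$. Splitting this integral at the set in Lemma 1(a) gives
$$c_j\le(Rd^{-4})^{j-1}+2^{13}K^2R^{j-1}(64/\Lambda)^{d/2}.$$
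We have $2^{13}K^264^{d/2}\le\frac12\Lambda^{\delta d/2}$, and therefore
$$\sum_{j=2}^\ell\binom\ell jc_j\le\ell\sum_{i\ge1}(\ell Rd^{-4})^i+\tfrac12(2R)^\ell\Lambda^{-(1-\delta)d/2}\le\tfrac12+\tfrac12d^{(1+32\delta)\ell-(1-\delta)k_*}\le1 .$$

Now let $z'_1,\dots,z'_m$ be independent with law $\rho$. Expand the $\ell$th power below, and group its terms by the partition $\Pi$ of $\{1,\dots,\ell\}$ that records equal indices. Each partition accounts for at most $m^{|\Pi|}$ terms and is determined by its blocks of size at least two. Hence
$$\mathbb E\Big(\frac1m\sum_{r=1}^m\kappa(z,z'_r)\Big)^\ell\le\sum_\Pi\prod_{I\in\Pi}c_{|I|}\le\prod_{j=2}^\ell(1+c_j)^{\binom\ell j}\le e. \tag{3}$$
For $\mathbf z'\in Z^m$, define
$$W(\mathbf z')=\int\Big(\frac1m\sum_r\kappa(z,z'_r)\Big)^\ell\rho(dz),\qquad \mathcal G=\{W\le6\}.$$
By (3) and Markov's inequality, $\rho^{\otimes m}(\mathcal G)\ge1/2$.

*Step 3: A second moment.* Let $F\subset S^s$ consist of the tuples that can be split into $m$ groups of $\ell$ entries, each group lying in a ball. Let $\mathcal A$ be the set of maps $\{1,\dots,s\}\to\{1,\dots,m\}$ that take each value $\ell$ times. The bounds $s!\ge(s/e)^s$ and $\ell!\le e\ell(\ell/e)^\ell$ give $m^s/|\mathcal A|\le(e\ell)^m$. On $X^s$, define
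$$L(\mathbf x)=\int_{\mathcal G}\frac1{|\mathcal A|}\sum_{\tau\in\mathcal A}\prod_{i=1}^s\frac{h_{z_{\tau(i)}}(x_i)}{h(x_i)}\,\rho^{\otimes m}(d\mathbf z).$$
This function vanishes outside $F$. Under $h^{\otimes s}$ we have $\mathbb EL\ge1/2$ and
$$\mathbb EL^2=\int_{\mathcal G}\int_{\mathcal G}\frac1{|\mathcal A|^2}\sum_{\tau,\tau'\in\mathcal A}\prod_{i=1}^s\kappa(z_{\tau(i)},z'_{\tau'(i)})\,\rho^{\otimes m}(d\mathbf z)\,\rho^{\otimes m}(d\mathbf z').$$
Extend the sum over $\tau'$ to all maps. For each $\tau\in\mathcal A$, that sum becomes
$$m^s\prod_{r=1}^m\Big(\frac1m\sum_{r'=1}^m\kappa(z_r,z'_{r'})\Big)^\ell.$$
Extending also the integral over $\mathbf z$ to $Z^m$, we obtain
$$\mathbb EL^2\le\frac{m^s}{|\mathcal A|}\int_{\mathcal G}W^m\,d\rho^{\otimes m}\le(6e\ell)^m.$$
By the Cauchy–Schwarz inequality,
$$h^{\otimes s}(F)\ge\tfrac14(6e\ell)^{-m}\ge d^{-2m}. \tag{4}$$

*Step 4: Concentration.* We use the bounded differences inequality [21]. Suppose that a function $\Phi$ of $s$ independent variables changes by at most $1$ when one variable changes. Then, for $a\ge0$, each of the events $\Phi\ge\mathbb E\Phi+a$ and $\Phi\le\mathbb E\Phi-a$ has probability at most $e^{-2a^2/s}$.

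Take $\Phi$ to be the Hamming distance to $F$. The lower tail and (4) give
$$\mathbb E\Phi\le s\sqrt{(\log d)/\ell}\le\eta s/2.$$
A sparse tuple agrees with a tuple of $F$ in fewer than $k_-\le(1-\eta)\ell$ entries of each group. Thus $\Phi\ge\eta s$ on $E_s$, and the upper tail gives $h^{\otimes s}(E_s)\le e^{-\eta^2s/2}$.

Finally, $h_0\ge h/4$, so $h_0$ is a mixture in which $h$ has weight $1/4$. Among $8s$ draws from $h_0$, at least $s$ come from $h$, except with probability at most $e^{-s/4}$. Therefore
$$h_0^{\otimes8s}(E_{8s})\le e^{-s/4}+e^{-\eta^2s/2}\le e^{-\eta^2s/4},$$
since $\eta^2s\ge\eta^3d/2$ is large. ∎

**Proof of Lemma 3:** Put $H=2\log(1/\eta)$, and suppose that $\sigma^{\otimes n}(E_n)>e^{-Hn}$. Draw $(x_1,\dots,x_n)$ from $\sigma^{\otimes n}$ conditioned on $E_n$, and let
$$a_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x_i\mid x_1,\dots,x_{i-1})\,\big\|\,\sigma\big)\ge0.$$
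The chain rule gives $\sum_ia_i\le Hn$. The tuple is exchangeable and relative entropy is convex, so $a_i$ is nondecreasing in $i$. Hence $a_i\le2H$ for $i\le n/2$.

Put $T=\lceil\eta^{-3}\rceil$, $m=\lfloor n/(16T\ell)\rfloor$ and $s=m\ell$. Since $n\ge d^2$, we have $m\ge1$, and so $sv\ge nv/(32T)\ge\eta^5/64$. Divide the first $8sT\le n/2$ indices into $T$ consecutive blocks of length $8s$. Some block $u+1,\dots,u+8s$ satisfies $a_{u+8s}-a_{u+1}\le2H/T$.

Given $x_1,\dots,x_u$, let $\nu$ be the law of this block, and let $h_0$ be the common density of its entries. Then $\mathbb E\,\mathrm{KL}(h_0\|\sigma)=a_{u+1}\le2H$, and
$$\mathbb E\,\mathrm{KL}(\nu\|h_0^{\otimes8s})=\mathbb E\big[\mathrm{KL}(\nu\|\sigma^{\otimes8s})-8s\,\mathrm{KL}(h_0\|\sigma)\big]=\sum_{i=1}^{8s}(a_{u+i}-a_{u+1})\le\frac{16Hs}T .$$
Almost surely $\nu(E_{8s})=1$. By Markov's inequality, some value of $(x_1,\dots,x_u)$ has this property and also satisfies
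$$\mathrm{KL}(h_0\|\sigma)\le6H,\qquad \mathrm{KL}(\nu\|h_0^{\otimes8s})\le48Hs/T.$$
If $\nu(E)=1$, Jensen's inequality gives $\mathrm{KL}(\nu\|\mu)\ge-\log\mu(E)$ for every probability measure $\mu$. Hence
$$h_0^{\otimes8s}(E_{8s})\ge e^{-96\eta^3\log(1/\eta)s}>e^{-\eta^2s/4},$$
which contradicts the Claim. ∎

### 4.4 BBS, Outliers and Chi-Square

We also need the score without outliers. The first part of the next lemma is a routine extension of the limit in [2]. Both parts are proved in Appendix B.

**Lemma 4.** *In the Euclidean model, $\mathrm{BBS}(P,Q)\to\beta(f,g)$ in $L^2$. In the spherical model, $\mathrm{BBS}(P,Q)$ has mean $N/(2N-1)$ and variance at most $6/N$.*

We can now state the main results.

**Theorem 1.** *There are absolute constants $C,d_0$ such that the following holds for all $d\ge d_0$ and all densities $f,g$ on $\mathbb R^d$. If $P$ and $Q$ are independent i.i.d. samples of size $N$ from $f$ and $g$, then*
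$$\limsup_{N\to\infty}\ \mathbb E\max_{0\le M\le N}\left|\mathrm{BBS}_M(P,Q)-\Big(\frac12-\frac14\chi^2(f,g)-\frac d2\cdot\frac MN\Big)_+\right|\le C\,\frac{\log\log d}{\log d}.$$

**Theorem 2.** *There are absolute constants $C,\Lambda_0$ such that the following holds. Let $P$ and $Q$ be independent uniform samples of size $N$ on $\mathbb S^d$, with $d\ge2$, and suppose that $\Lambda=\min\{d,\log N\}/\log d\ge\Lambda_0$. Then*
$$\mathbb E\max_{0\le M\le N}\left|\mathrm{BBS}_M(P,Q)-\Big(\frac12-\frac{d\log\Lambda}{2\log d}\cdot\frac MN\Big)_+\right|\le C\,\frac{\log\log\Lambda}{\log\Lambda}.$$

**Proof of Theorems 1 and 2:** Write $b=N\cdot\mathrm{BBS}(P,Q)$ and $b_M=N\cdot\mathrm{BBS}_M(P,Q)$. We prove that
$$\mathbb E\max_M\big|b_M-(b-k_*M)_+\big|=O(\delta N), \tag{5}$$
where in the Euclidean model $N$ is sufficiently large in terms of $d,f,g$. Lemma 4 then gives Theorem 2. It also gives Theorem 1, since replacing $k_*$ by $d/2$ changes the limiting curve by at most $(d/2-k_*)/k_*=O(\log\log d/\log d)$.

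*Step 1: Cells.* In the Euclidean model, choose finitely many disjoint closed cubes $S_c$ and weights $\pi_c>0$ of sum $1$ such that
$$\tilde f=\sum_c\pi_c\frac{\mathbf 1_{S_c}}{\mathrm{vol}(S_c)}\quad\text{satisfies}\quad\|f-\tilde f\|_1\le\eta/2.$$
Put $\sigma_c=\mathrm{vol}/\mathrm{vol}(S_c)$ and $G_c=\{x\in S_c:\tilde f/2\le f\le2\tilde f\}$. Outside $\bigcup G_c$ we have $f\le2|f-\tilde f|$, so a template point misses $\bigcup G_c$ with probability at most $\eta$. In the spherical model, use one cell $S_1=G_1=\mathbb S^d$, with $\pi_1=1$ and $\sigma_1$ uniform.

In both models, the template density with respect to $\sigma_c$ is at most $2\pi_c$ on $G_c$. The *small* and *large* balls of cell $c$ are those of $\sigma_c$-measure $\eta/(\pi_cN)$ and $1/(\eta\pi_cN)$, respectively. Let $\hat S_c$ be the set of centers of large balls that meet $S_c$, and put $n_c=\lceil\eta\pi_cN\rceil$.

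We may assume that the sets $\hat S_c$ are disjoint, that $\sigma_c(\hat S_c)\le2$, and that
$$n_c\ge d^2,\qquad \sum_cn_c\le2\eta N,\qquad \sum_c(2e\eta)^{n_c}\le\eta.$$
These conditions hold for large $N$ in the Euclidean model. They hold in the spherical model because $N\ge d^{\Lambda_0}$.

*Step 2: Exceptional points.* Call $p_i$ *regular* if it lies in some $G_c$ and its nearest neighbor in $Q$ lies in the large ball around $p_i$, but not in the small one. Let $I$ count the template points that have a buddy and are not regular. There are three ways for $p_1$ to be counted.

1. It misses $\bigcup G_c$. This has probability at most $\eta$.
2. It lies in some $G_c$ and its small ball meets $Q$. By a union bound over $Q$, this has probability at most
$$N\sum_c\Pr(q_1\in\hat S_c)\cdot2\pi_c\cdot\frac\eta{\pi_cN}\le2\eta.$$
3. It lies in some $G_c$ and has a buddy outside its large ball. Condition on $p_1=x$ and on $Q$, which determine the only possible buddy $q$. The ball centered at $q$ through $x$ contains a large ball $B'$ with $x$ on its boundary, and $p_2,\dots,p_N$ must avoid $B'$. On the sphere, this has probability $(1-1/(\eta N))^{N-1}\le\eta$. In $\mathbb R^d$, at each Lebesgue point $x$ of $f$, we have $N\int_{B'}f\to f(x)/(\eta\tilde f(x))\ge1/(2\eta)$, uniformly over such $B'$. Since $e^{-1/(2\eta)}<\eta$, dominated convergence bounds this case by $\eta$ for large $N$.

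Thus $\mathbb EI\le4\eta N$. Let $J$ count the template points that are crowded with respect to $G_c$ and the large balls of their cell. Lemma 2 gives $\mathbb EJ\le e^{-d}N$.

Finally, put $M_0=\lceil N/k_*\rceil$, and let $Y$ count the template points whose nearest neighbor in $Q$ is among $q_1,\dots,q_{M_0}$. By symmetry, $\mathbb EY=M_0$.

*Step 3: The guarantee.* Replace any $M$ entries of $Q$. At most $M$ BBPs lose their window point. Any other BBP $(p,q)$ survives unless some outlier $z$ satisfies $|p-z|\le|p-q|$. If $p$ is regular, it then lies in the large ball around $z$.

For a given $z$, all such regular points belong to one cell, since the sets $\hat S_c$ are disjoint. If there are more than $k_+$ of them, they are all crowded. Consequently
$$b_M\ge b-(k_++1)M-I-J. \tag{6}$$

*Step 4: The attack.* Let $\mathcal E$ be the event that, for every $c$, every set of $n_c$ template points in $G_c$ has $k_-$ members in one small ball. The small balls satisfy $n_cv\ge\eta^2$, so Lemma 3 gives
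$$\Pr(\mathcal E\text{ fails})\le\sum_c\binom N{n_c}(2\pi_c)^{n_c}\eta^{2n_c}\le\sum_c(2e\eta)^{n_c}\le\eta.$$

Assume $\mathcal E$ and $M\le M_0$. Replace $q_1,\dots,q_M$ one at a time, as follows. Call a regular point that had a buddy in $Q$ a *target*. While some cell has at least $n_c$ uncaptured targets, place the next outlier at the center of a small ball containing $k_-$ of them, and declare those targets captured. If no such cell remains, place the other outliers arbitrarily. At the end, the number of uncaptured template points that had a buddy is at most $(b-k_-M)_++I+2\eta N$.

Consider the BBPs of the resulting pair $(P,Q')$. At most $M$ involve an outlier, and at most $Y$ involve a template point counted by $Y$. In any other BBP $(p,q)$, the original nearest neighbor of $p$ is still present, so it equals $q$. Since $P$ is unchanged, $(p,q)$ was a BBP originally. Moreover $p$ is uncaptured, because a captured point is strictly closer to its outlier than to every point of $Q$. Hence, on $\mathcal E$,
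$$b_M\le(b-k_-M)_++M+Y+I+2\eta N. \tag{7}$$

*Step 5: Conclusion.* On $\mathcal E$, (6) and (7) give, for all $M\le M_0$,
$$\big|b_M-(b-k_*M)_+\big|\le(35\delta k_*+2)M_0+I+J+Y+2\eta N.$$
The same bound holds for $M>M_0$, because then $0\le b_M\le b_{M_0}$ and $k_*M_0\ge b$. The right side has expectation $O(\delta N)$, and the failure of $\mathcal E$ contributes at most $\eta N$. This proves (5). ∎

**Breakdown point:** By Theorem 1, the fraction of outliers needed to bring the score from $\beta$ to a fixed level $\alpha\in(0,\beta)$ is $2(\beta-\alpha+o(1))/d$, in probability, as first $N\to\infty$ and then $d\to\infty$. For $f=g$ and $\alpha\downarrow0$, this is $(1+o(1))/d$.

A fraction $\varepsilon$ of outliers changes the value of $\beta$ computed from fixed histogram bins by at most $\varepsilon$. The same holds for DIS [4], the fraction of template points that are the nearest neighbor of some window point. BBS is thus more sensitive than either score, by a factor of at least $(1-o(1))\,d/2$.

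**Attacks that see only the template:** Run Step 4 to exhaustion with all template points in $\bigcup G_c$ as targets. This uses only $P$ and $f$, and needs at most $M_1=\lfloor N/k_-\rfloor$ outliers. The count leading to (7), with $M_1$ in place of $M$ and $M_0$, leaves an expected score of $O(\delta)$. In the Euclidean model, a fraction $(2+o(1))/d$ of outliers can therefore be prepared before the window is seen.

## 5 Conclusions

For large independent samples from any two densities in high dimension, a well-placed outlier destroys about $d/2$ best-buddies pairs. This rate can be sustained until almost no pairs remain. No strategy does better, apart from an additive change in the score that vanishes as $d\to\infty$. On the sphere, the corresponding rate is $d\log\Lambda/(2\log d)$, which is already of order $d/\log d$ when $N$ is a large power of $d$.

The results have three limitations. First, the error terms decay slowly and the constants are large, so we obtain no numerical guarantee for the 320 feature channels used in [2]. Second, our points are independent and our adversary acts freely in feature space, whereas image features are dependent and tied to a pixel grid. Third, the attack finds its groups by exhaustive search. We do not know whether the rate $k_*$ can be reached in time polynomial in $N$ and $d$.

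## Appendix A: Proof of Lemma 1

We use the following cap bound [22, Lemma 2.2]. If $\xi$ is a uniform unit vector in $\mathbb R^d$ and $u$ is a fixed unit vector, then
$$\Pr(\langle\xi,u\rangle\le-a)\le e^{-da^2/2}\qquad(0\le a<1). \tag{8}$$

**Euclidean Case:** Let $r$ be the radius.

(a) The intersection $B(z)\cap B(z')$ lies in a ball around the midpoint with squared radius $(r^2-|z-z'|^2/4)_+$. Its measure is therefore at most $v\exp(-d|z-z'|^2/(8r^2))$. This exceeds $d^{-4}v$ only if $|z-z'|^2<32r^2/\Lambda$, which proves (a).

(b) Put $w=2\delta/\Lambda$. Give $D$ the radius $r\sqrt w$ and $B^+$ the radius $r\sqrt{1+3w}$. Then $v_D=w^{d/2}v$ and $v^+\le d^{3\delta}v$. Apply (8) with $a=\sqrt w$ to the direction of $z'-z$. Except with probability at most $e^{-dw/2}=d^{-\delta}\le\eta$, we have $\langle x-z,z'-z\rangle\ge-wr^2$. In that case $|x-z'|^2\le(1+3w)r^2$.

**Spherical Case:** Write $B(z)=\{x:\langle x,z\rangle\ge t\}$. Here $t>0$, since $v<1/2$. The measure of this cap is
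$$v(t)=\gamma_d\int_t^1(1-y^2)^{d/2-1}dy=\frac{\gamma_d}2(1-t^2)^{d/2}\,\Psi(t),\qquad \Psi(t)=\int_0^1\frac{y^{d/2-1}\,dy}{\sqrt{1-y+t^2y}},$$
with a normalizing constant $\gamma_d\ge1/2$. The function $\Psi(t)$ decreases and $t\Psi(t)$ increases. Hence, for $0<t_1\le t_2<1$,
$$\frac{t_1}{t_2}\Big(\frac{1-t_2^2}{1-t_1^2}\Big)^{d/2}\le\frac{v(t_2)}{v(t_1)}\le\Big(\frac{1-t_2^2}{1-t_1^2}\Big)^{d/2}. \tag{9}$$
Comparing $\Psi(t)$ with $\Psi(1)$ and $\Psi(0)$ also gives
$$\frac{(1-t^2)^{d/2}}{2d}\le v(t)\le e^{-dt^2/2}.$$
Our assumptions imply $N^{-2}\le v\le N^{-1/2}/(2d)$. The upper estimate then gives $dt^2\le4\log N$. If $t^2\le1/2$, the lower estimate and $1-t^2\ge e^{-2t^2}$ give $dt^2\ge\frac12\log N$. In all cases,
$$\lambda/2\le dt^2\le4\lambda. \tag{10}$$

(a) Parametrize $z'$ by its stereographic coordinate $y\in\mathbb R^d$, where $|y|$ is the tangent of half the angle between $z$ and $z'$. The unnormalized area element is at most $2^d\,dy$.

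A point $x$ of both caps satisfies $\langle x,z+z'\rangle\ge2t$. It therefore lies in a cap with threshold $t\sqrt{1+|y|^2}$, which is null if this threshold is at least $1$. By (9),
$$\sigma(B(z)\cap B(z'))\le v\exp\Big(-\frac{dt^2|y|^2}{2(1-t^2)}\Big).$$
By (10), this exceeds $d^{-4}v$ only if $|y|^2<16(1-t^2)/\Lambda$. The area of that set is at most $(64/\Lambda)^{d/2}$ times the volume of a $d$-dimensional disc of radius $\sqrt{1-t^2}$. The cap $B(z)$ projects onto such a disc, so its area is at least that volume. This proves (a).

(b) Put $w=2\delta\log d/(dt^2)$. By (10), $\delta/(2\Lambda)\le w\le1/4$. Let $D$ and $B^+$ have thresholds
$$t_D=\sqrt{1-w(1-t^2)},\qquad t_+=t\big(1-2w(1-t^2)\big).$$
Then $t_+\ge t/2$ and $1-t_+^2\le(1-t^2)(1+4wt^2)$. By (9) and $t\ge d^{-1/2}$,
$$v^+\le2e^{2wdt^2}v=2d^{4\delta}v,\qquad v_D\ge d^{-1/2}w^{d/2}v.$$

Write $x=z\cos\psi+u\sin\psi$ and $z'=z\cos\theta+\xi\sin\theta$, with $\psi,\theta\in[0,\pi/2]$ and unit vectors $u,\xi$ orthogonal to $z$. The vector $\xi$ is uniform. By (8), $\langle\xi,u\rangle\ge-t\sqrt w$ except with probability at most $d^{-\delta}\le\eta$. We also have
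$$\cos\psi\ge t,\qquad \sin^2\theta\le w(1-t^2),\qquad \cos\theta\ge1-\sin^2\theta.$$
Outside the exceptional event, it follows that
$$\langle x,z'\rangle\ge t\big(1-w(1-t^2)\big)-tw(1-t^2)=t_+.\qquad∎$$

## Appendix B: Proof of Lemma 4

**Euclidean Case:** Let $V_d$ be the volume of the unit ball. Condition on $p_1=x_1$ and $p_2=x_2$, where $x_1\ne x_2$ are Lebesgue points of $f$ and $g$ with $f(x_i)>0$. Fix $r>0$, and magnify by $N^{1/d}$ the balls of radius $2rN^{-1/d}$ around $x_1$ and $x_2$. The rescaled intensities converge in $L^1$ to constants. The remaining sample points in these balls therefore converge in total variation to independent Poisson processes with intensities $f(x_i)$ and $g(x_i)$.

These points determine whether $p_i$ has a buddy within distance $rN^{-1/d}$. The two events are thus asymptotically independent, with limiting probabilities
$$\int_{|y|\le r}g(x_i)\,e^{-(f(x_i)+g(x_i))V_d|y|^d}\,dy.$$
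As $r\to\infty$, this tends to $g(x_i)/(f(x_i)+g(x_i))$. The tangent-ball argument in case 3 of Step 2 in Section 4.4 bounds the probability of a more distant buddy by $e^{-f(x_i)V_dr^d}+o(1)$. Let $N\to\infty$ and then $r\to\infty$. Dominated convergence gives $\mathbb E\,\mathrm{BBS}\to\beta$ and $\mathbb E\,\mathrm{BBS}^2\to\beta^2$.

**Spherical Case:** Let $U_i$ be the measure of a cap of radius $|p_i-q_1|$. The $U_i$ are independent and uniform on $[0,1]$. The pair $(p_1,q_1)$ is a BBP with probability $\mathbb E(1-U_1)^{2N-2}=1/(2N-1)$, which gives the mean.

Let $\Delta$ count the template points whose nearest neighbor is $q_1$. Deleting $q_1$ changes the number of BBPs by at most $\Delta$, and
$$\mathbb E\Delta^2\le1+N(N-1)\,\mathbb E\big(1-\max\{U_1,U_2\}\big)^{N-1}=1+\frac{2(N-1)}{N+1}\le3.$$
The same bound applies to each of the $2N$ points. The Efron–Stein inequality [23, Section 3.1] states that a function $\Phi$ of independent variables satisfies $\operatorname{Var}\Phi\le\sum_i\mathbb E(\Phi-\Phi_i)^2$ whenever $\Phi_i$ does not depend on the $i$th variable. The number of BBPs therefore has variance at most $6N$. ∎
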